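# ACCEPT/REJECT DIRECT SEARCH FROM A RANDOM START MINIMIZES COERCIVE CONVEX FUNCTIONS IN $O(n^2\log^4(n/\varepsilon))$ TRIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An accept/reject search moves to every trial point that improves on its current point, and learns only whether it has moved. We prove that a randomized search of this kind minimizes nonsmooth convex functions at a cost polynomial in the dimension $n$ and in $\log(1/\varepsilon)$. Let $f$ be convex and $L$-Lipschitz on a level set of diameter at most $R$, and let the starting point be uniform in a cube of half-width at least $\varepsilon^2R$ inside that set. With exact comparisons, $O(n^2\log^4(n/\varepsilon))$ trials bring the error below $\varepsilon LR$ with probability at least $1-3\varepsilon$. Up to logarithms, this equals the best known bound for methods that see all function values. A parallel version needs a nearly linear number of rounds and processors. A parameter-free version converges almost surely, faster than any power of the number of trials, for every coercive convex function and almost every start. Polylogarithmic dependence on $1/\varepsilon$ is impossible from a worst-case start or, for $n\ge3$, with nonadaptive search sets of bounded size. The method uses extremely short steps, so the result concerns complexity and not floating-point practice.

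**Key words.** nonsmooth convex function, direct search, adaptive search directions, parallel algorithms, oracle complexity

**AMS subject classifications.** 90C56, 90C25, 65K05

## 1. Introduction.

This paper deals with the cost of minimizing a convex, possibly nonsmooth function $f:\mathbb R^n\to\mathbb R$ by the plainest kind of direct search. Such a method holds one point, the *incumbent*, and tests one trial point at a time. It moves at once if the trial point is better, and it learns only whether it has moved. We call this an *accept/reject search*. Compass search with opportunistic polling [14] is an example. So are the sequential algorithms of García-Palomares and Rodríguez [9], except that they ask for a sufficient decrease and use function values in a stopping test. In discrete optimization a similar restriction is known as the elitist model [6].

It is proved in [9] that, under local convexity, limits of blocked points have nonnegative derivatives along the search directions. The Dennis–Woods function [4] shows that this is less than optimality, and convergence to the minimum of a nonsmooth convex function was left there as a gap in the theory. The authors suggested randomization as a remedy, and conjectured from their experiments that pattern search benefits from an adaptive search set. Asymptotically dense directions have since addressed the qualitative question [1, 8, 23]. Much less is known about cost. The standard bounds require a smooth function [5, 11] or an available smoothing [10]; see the survey [7]. We know of no earlier bound for accept/reject search on general convex functions that is polynomial in $n$ and $\log(1/\varepsilon)$.

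Methods that see more do have such bounds [17]. Protasov [19] and Lee, Sidford, and Vempala [15] need $n^2$ function values, up to logarithmic factors. Methods that may compare any two points are studied in [13, 20, 21, 24]. Three obstacles keep these techniques from applying here.

(i) A failed trial reveals no slope, and two failed points cannot be ranked. Testing the center of a localization set therefore does not produce a cutting plane.

(ii) Every success lowers the reference value for good. The method cannot explore a fixed level set, and it cannot back out of a corner.

(iii) When a gentle slope ends at a steep wall, as with an exact penalty function, the improving points on the wall form a very thin layer. The method must find its way around the wall even if no incumbent ever lies on it.

Our purpose is (a) to show that, from a random start, these obstacles cost only logarithmic factors, and (b) to show that the random start and the adaptation of the directions are both needed.

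The method searches along the line that joins its current point to the centroid of a localization set. At the minimum on that line, the level set has a supporting hyperplane containing the whole line, and hence the centroid. Line searches toward a center have been used for related purposes in gradient methods [2, 3], and the outer loop is the center of gravity method [16, 18]. We also borrow two tools: a convex function is nearly affine close to a random point [15], and a gradient direction can be found by bisection on signs [13, 24]. The main new step, Lemma 3.3, obtains the signs that determine the required hyperplane by accept/reject trials, whether or not the far side of the kink is ever reached.

Section 2 gives the model, the conditions C1–C3, and the borrowed tools. Section 3 presents the sequential and parallel algorithms and proves the main results, Theorems 3.5 and 3.6. Section 4 removes the parameters and comments on arithmetic cost. Section 5 contains the lower bounds, and section 6 lists the limitations.

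Throughout, $n\ge2$, the norm is Euclidean, and $B(x,r)$ is a closed ball. The subspace orthogonal to $d$ is $d^\perp$, the subgradient of $f$ at $x$ with least norm is $g(x)$, and $f^*=\min f$. Constants hidden in $O(\cdot)$ are absolute.

## 2. Accept/reject search and flat points.

PROTOTYPE ALGORITHM 2.1 (accept/reject search).

Data: the incumbent $\bar x=x_0$.

1. Choose a trial point $y$, using random numbers and the outcomes of the earlier trials.
2. **If** $f(y)<f(\bar x)$, the outcome is *success* and $\bar x$ is replaced by $y$; **else** the outcome is *failure*.

Repeat 1–2. No function value is disclosed.

We work under the following conditions.

C1. $f:\mathbb R^n\to\mathbb R$ is convex.

C2. A level set $S=\{x:f(x)\le\alpha\}$ has diameter at most $R$, and $f$ is $L$-Lipschitz on $S$, with $L>0$.

C3. $x_0$ is uniformly distributed in a cube of half-width $\rho$ contained in $S$.

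If $f$ is convex and coercive, any cube lies in a set $S$ satisfying C2 for some $R$ and $L$.

LEMMA 2.1. *Under* C1 *and* C2 *there is a convex $L$-Lipschitz function on $\mathbb R^n$ that equals $f$ on $S$ and exceeds $\alpha$ outside $S$.*

*Proof.* The function $\tilde f(y)=\min_{w\in S}\{f(w)+L\|y-w\|\}$ is convex, is $L$-Lipschitz, and equals $f$ on $S$. If $w\in S$ and $y\notin S$, the segment between them contains a point $w'$ with $f(w')=\alpha$. Hence $f(w)+L\|y-w\|\ge\alpha+L\|y-w'\|>\alpha$. ∎

Replacing $f$ by $\tilde f$ changes no outcome. After scaling, we may therefore assume in the proofs that $R=1$ and that $f$ is 1-Lipschitz everywhere.

We call a convex function $F$ *$(\eta,r)$-flat at $x$* if, for every $p\in\partial F(x)$, the function $y\mapsto F(y)-p^Ty$ is $\eta$-Lipschitz on $B(x,r)$. The next lemma is a variant of an estimate in [15].

LEMMA 2.2. *Let $F$ be convex and 1-Lipschitz on $\mathbb R^m$, and let $X$ be uniform in a cube of half-width $\rho$. The probability that $F$ is not $(\eta,r)$-flat at $X$ is at most $4m^2r/(\rho\eta)$.*

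*Proof.* Let $e_1,\dots,e_m$ be the axes of the cube, put $h=2r\sqrt m$, and define
$$Z=\sum_{j=1}^m\big[F(X+he_j)+F(X-he_j)-2F(X)\big]\ge0 .$$
On a line parallel to $e_j$, the $j$th term has the form $D(t)-D(t-h)$ with $|D|\le h$. Its integral over an interval of length $2\rho$ is thus at most $2h^2$. Hence $\mathbb EZ\le mh^2/\rho=4m^2r^2/\rho$.

For $p\in\partial F(X)$, the convex function $G(y)=F(y)-F(X)-p^T(y-X)$ is nonnegative and is at most $Z$ at the points $X\pm he_j$. Their convex hull contains $B(X,2r)$, so $G$ is $(Z/r)$-Lipschitz on $B(X,r)$. Markov's inequality for the event $Z>\eta r$ finishes the proof. ∎

A *sign oracle of tolerance $\eta$ for a vector $p$* answers each unit vector $v$ with some $\sigma\in\{-1,1\}$ such that $\sigma p^Tv\ge-\eta$.

LEMMA 2.3. *Let such an oracle be given for $p\in\mathbb R^m$, with $\|p\|\le1$ and $\eta<1$. Put $q=\lceil\log_2(\pi/\eta)\rceil+1$.*

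(a) *In any given two-dimensional subspace, $q$ queries find a unit vector $v$ with $|p^Tv|\le2\eta$.*

(b) *At most $(m-1)q+1$ queries find a unit vector $b$ such that $\|p-\lambda b\|\le2m\eta$ for some $\lambda\ge0$. They can be asked in $q\lceil\log_2m\rceil+1$ batches of at most $m$ queries.*

*Proof.* (a) One query gives opposite unit vectors $v_+,v_-$ with $p^Tv_+\ge-\eta$ and $p^Tv_-\le\eta$. Bisect a half circle between them, keeping these two inequalities, until $\|v_+-v_-\|\le\eta$. Return $v_+$.

(b) We merge mutually orthogonal subspaces, starting from the coordinate axes. Each subspace $V$ carries a unit vector $b_V\in V$. Its error is the distance from the projection of $p$ on $V$ to the line $\mathbb Rb_V$; for an axis this is zero. To merge $V$ and $W$, apply (a) in the plane of $b_V,b_W$, and take the unit vector of that plane orthogonal to $v$. The new error is at most the sum of the old errors plus $2\eta$. A balanced tree of $m-1$ merges ends with error at most $2(m-1)\eta$. One more query orients the final vector $b$ so that $p^Tb\ge-\eta$. Take $\lambda=\max(p^Tb,0)$. ∎

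## 3. Sequential and parallel algorithms.

### 3.1. The sequential algorithm.

The algorithm depends on a positive integer $\Lambda$ through
$$\varepsilon=2^{-\Lambda},\qquad \zeta=\varepsilon^2,\qquad \eta=\zeta^6,\qquad Q=Cn^2\Lambda^4,\qquad r=2^{-3Q}.$$
Here $C\ge100$ is an absolute integer constant, fixed in the proof of Theorem 3.5. We call $\Lambda$ *admissible* if $Q\le1/\varepsilon$. In that case
$$\zeta\le\frac{\varepsilon}{100n^2},\qquad r\le\zeta^{13},\qquad Qr\le1. \tag{3.1}$$
For any $\varepsilon_0\in(0,1)$ there is an admissible $\Lambda=O(\log(n/\varepsilon_0))$ with $\varepsilon\le\varepsilon_0$.

There are two kinds of trials. A *probe* along $v$ tests the point $\bar x+r^4v/\|v\|$, and returns $-1$ on success and $+1$ on failure. Every other trial is a *move*. The *anchor* $x$ is the point reached by the last successful move; initially it is the starting point. Moves are specified relative to the anchor, which is updated after each successful move.

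The algorithm makes at most $Q$ trials, so the incumbent and all probes stay within $r^3$ of the anchor. Consequently,
$$\text{a move to }y\text{ succeeds if }f(y)<f(x)-r^3,\text{ and only if }f(y)<f(x). \tag{3.2}$$
Moreover, if $f$ is $(\eta,r)$-flat at $x$, probes form a sign oracle of tolerance $\eta$ for $g(x)$.

For a unit direction $d$, the analysis uses
$$\varphi(y)=\min_{t\in\mathbb R}f(y+td),\qquad \Delta(y)=f(y)-\varphi(y),$$
and the length $\delta(y)$ of the *chord* $\{t:f(y+td)<f(y)\}$. The function $\varphi$ is convex, 1-Lipschitz, and constant along $d$. When the argument is the anchor we write simply $g,\Delta,\delta$.

The procedure CUT below looks for the direction of a subgradient of $\varphi$. It uses LINE to bring the anchor near the minimum on its line, and SIDE to decide on which side the neighboring lines have lower minima. TEST detects the easy case in which $g$ is already almost orthogonal to $d$.

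ALGORITHM 3.1 (written for $R=1$).

Let $P$ be the unit ball around the starting point. Repeat the following $4n\Lambda$ times, stopping after $Q$ trials in any case:

1. Let $c$ be the centroid of $P$, and let $b=\mathrm{CUT}(c)$.
2. Replace $P$ by $\{w\in P:b^T(w-c)\le0\}$.

**CUT**$(c)$.

1. Choose a unit vector $d$ with $c\in x+\mathbb Rd$. Let $h_0=\mathrm{LINE}(1)$.
2. Draw $\xi$ uniformly from a cube in $d^\perp$ with center $0$ and half-width $\zeta^{13}h_0$. Try the move $x_1=x+\frac12\zeta^6h_0d+\xi$.
3. Apply Lemma 2.3(b) in $d^\perp$, with tolerance $\zeta$, to the oracle $u\mapsto\mathrm{SIDE}(u,\zeta^{23}h_0)$. Return the resulting vector $b$.

**TEST**.

1. Draw $v$ uniformly from $[-1,1]^n$. Probe along $d+\zeta^2v$ and along $d-\zeta^2v$.
2. **If** both probes return the same sign $\sigma$, replace $d$ by $-\sigma d$. **Else** apply Lemma 2.3(b) in $\mathbb R^n$ to the probes, with tolerance $\eta$, and end the current call of CUT with the resulting $b$. We call this an *early exit*.

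**LINE**$(\tau)$.

1. Run TEST. Put $a=r$ and $h=1$.
2. **While** $h>32a$: put $\mu=\sqrt{ah}$, draw $t$ uniformly from $[\mu,2\mu]$, and try the move $x+td$. On success put $a=\mu$ and run TEST. On failure put $h=4\mu$.
3. **While** $h>\tau$: draw $t$ uniformly from $[h/4,h/3]$ and try the move $x+td$. On success run TEST. In either case replace $h$ by $3h/4$.
4. Return $h$.

**SIDE**$(u,\tau)$, for a unit vector $u\in d^\perp$.

1. Let $h=\mathrm{LINE}(\tau)$.
2. Apply Lemma 2.3(a) to the probes, with tolerance $\eta$, in the plane of $u$ and $d$. With the resulting $v$, put $e=v/(v^Tu)$, or $e=u$ if $v^Tu=0$. Thus $e\in u+\mathbb Rd$.
3. **For** $i=0,1,\dots,14\Lambda$ in this order, put $s=2^{1-i}h/\zeta$ and try the moves
$$x+\sigma se+k2^{-j}h\,d,\qquad \sigma=\pm1,\quad 1\le j\le12\Lambda+1,\quad k=-40,\dots,40 .$$
At the first success, return $-\sigma$. If all fail, return $+1$.

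Unspecified choices, such as orthonormal bases, are made by fixed rules that depend only on differences of points. Thus, once the random numbers and the outcomes are given, every trial point equals $x_0$ plus a vector that does not depend on $x_0$.

We now justify the algorithm. The following events are called *accidents*.

A0. $f$ is not $(\eta,r)$-flat at $x_0$ or at some trial point.

A1. TEST, at an anchor with $f(x)>f^*+\varepsilon$, draws $v$ with $|g^Tv|<2\zeta^2$.

A2. LINE draws $t$ from an interval of length $\ell$, and $y=x+td$ satisfies $|g(y)^Td|\ge\zeta^4$ and $\Delta(y)<\zeta^5\ell$.

A3. The restriction of $\varphi$ to $d^\perp$ is not $(\eta,\zeta^{21}h_0)$-flat at the projection of $x_1$.

LEMMA 3.1. *If $\Lambda$ is admissible and $\rho\ge\zeta$, the probability of an accident is at most $3\varepsilon$.*

*Proof.* Fix the internal random numbers. Over all strings of outcomes, the trial points and $x_0$ belong to $x_0+V$, where $V$ does not depend on $x_0$ and has at most $2^Q$ elements. We use only $|V|\le4^Q$. By Lemma 2.2, A0 has probability at most
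$$4^Q\,\frac{4n^2r}{\zeta\eta}=4n^22^{-Q}\zeta^{-7}\le\zeta, \tag{3.3}$$
because $2^{-Q}\le\zeta^9$.

We bound the other accidents conditionally on $x_0$ and the past. In A1, convexity gives $\|g\|\ge\varepsilon$, so some component of $g$ has modulus at least $\varepsilon/\sqrt n$. Integrating over the corresponding component of $v$ bounds the probability by $2\zeta^2\sqrt n/\varepsilon\le\zeta$.

For A2, put $\psi(t)=f(x+td)$. The points at which $\psi$ has a subgradient at most $-\zeta^4$, if there are any, form a half-line with a finite right endpoint $t_0$. On this half-line $\psi(t)-\min\psi\ge\zeta^4(t_0-t)$, so those of its points that cause A2 lie within $\zeta\ell$ of $t_0$. Positive slopes are symmetric. The probability is thus at most $2\zeta$.

Lemma 2.2 bounds the probability of A3 by $4n^2\zeta^2\le\zeta$. There are at most $Q$ occasions for A1–A3, so the total probability is at most $(2Q+1)\zeta\le3\varepsilon$. ∎

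Call a run *regular* if it has no accident and all its anchors satisfy $f(x)>f^*+\varepsilon$. The next three lemmas concern regular runs with admissible $\Lambda$. They will show that no such run exists.

LEMMA 3.2. (a) *If TEST takes the early exit, then $|g^Td|\le\zeta$. Otherwise, on its return, the chord at the anchor is $(0,\delta)$ and*
$$g^Td\le-\zeta^4,\qquad r\le\delta\le1,\qquad \zeta^5r\le\Delta\le|g^Td|\,\delta, \tag{3.4}$$
$$f(x+td)\le f(x)-\Delta t/\delta\qquad(0\le t\le\delta/2). \tag{3.5}$$

(b) *If* $\mathrm{LINE}(\tau)$ *returns $h$, then $h\le\min(\tau,1)$, the anchor satisfies* (3.4)–(3.5), *and*
$$\zeta^6h\le\Delta\le\delta\le h. \tag{3.6}$$
*Apart from the probes of an early exit, LINE makes $O(\Lambda+\log(1+\Delta_0/\tau))$ trials, where $\Delta_0$ is the value of $\Delta$ on entry.*

*Proof.* (a) The two answers $\sigma_\pm$ satisfy $\sigma_\pm(g^Td\pm\zeta^2g^Tv)\ge-2\eta$. If they differ, then $|g^Td|\le\zeta^2\sqrt n+2\eta\le\zeta$. If both equal $\sigma$, then
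$$\sigma g^Td\ge\zeta^2|g^Tv|-2\eta\ge\zeta^4,$$
since A1 does not occur. After reorientation, $g^Td\le-\zeta^4$.

Flatness gives $f(x+td)\le f(x)-\zeta^5t$ for $0\le t\le r$. Convexity gives $f(x+td)\ge f(x)+tg^Td$ for all $t$. The chord lies in $S$. These facts prove (3.4). The concave function $f(x)-f(x+td)$ vanishes at $0$ and $\delta$ and has maximum $\Delta$. It is therefore at least $\Delta\min(t,\delta-t)/\delta$ on $[0,\delta]$, which proves (3.5).

(b) First observe that
$$\text{if }t\ge r/4\text{ and the move }x+td\text{ fails, then }\delta\le2t. \tag{3.7}$$
Otherwise (3.4)–(3.5) would give a decrease of at least $\zeta^5r^2/4>r^3$, contrary to (3.2).

Step 2 preserves the inequalities $\Delta\ge\zeta^5a$ and $\delta\le h$, which hold initially by (3.4). After a success, the first holds because A2 does not occur, and the second because the new chord lies within the old one. After a failure, (3.7) gives $\delta\le4\mu$. Each pass at least halves $\log_2(h/a)-4$, so there are at most $\log_2(3Q)+1\le\Lambda+3$ passes. At the end $h\le32a$, and (3.6) holds.

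Step 3 preserves (3.6). Its steps satisfy $t\ge h/4\ge r/4$, so a failure gives $\delta\le2h/3$. After a success, the new chord lies within $(0,t)$ or $(t,\delta)$ in the old parametrization, and so has length at most $3h/4$. Also the new $\Delta$ is at least $\zeta^5h/12$. Finally, $\Delta$ does not increase during LINE, so step 3 starts with $h\le\zeta^{-6}\Delta_0$. The count follows. ∎

The next lemma overcomes obstacle (iii) of the introduction. Its idea is to follow the tangent at the anchor in both senses. Beyond a certain distance the parallel lines on the wrong side contain no better point. At about the same distance, those on the correct side still contain an interval of better points whose position is roughly known.

LEMMA 3.3. *Let $p\in d^\perp$ and $\|p\|\le1$. Suppose that, on entry to* $\mathrm{SIDE}(u,\tau)$, *the function $\varphi(y)-p^Ty$ is $\eta$-Lipschitz on $\{x+su:|s|\le4\tau/\zeta\}$. Unless there is an early exit, the answer $\sigma'$ of SIDE satisfies $\sigma'p^Tu\ge-\zeta$. The projection of the anchor on $d^\perp$ moves by at most $2\tau/\zeta$.*

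*Proof.* The last assertion is immediate from step 3. LINE moves the anchor only along $d$, so the hypothesis still holds after step 1. Let $x$ now be that anchor, and put $\gamma=-g^Td\ge\zeta^4$ and $\kappa=p^Tu$. If $|\kappa|<\zeta$, either answer is valid. The moves are symmetric in $\sigma$, so we treat $\kappa\ge\zeta$ and show that there is a success and that the first one has $\sigma=-1$.

The vector $v$ of step 2 satisfies $|g^Tv|\le2\eta$, whence $\zeta^4|v^Td|\le2\eta+|v^Tu|$. As $v$ is a unit vector in the plane of $u$ and $d$, this forces $|v^Tu|\ge\zeta^4/2$. Thus $|g^Te|\le4\zeta^2$. Define
$$F(s,t)=f(x+se+td)-f(x),\qquad \Phi(s)=\min_tF(s,t)=\varphi(x+su)-f(x).$$
The subgradient inequality gives $F(s,t)\ge-4\zeta^2|s|-\gamma t$, and therefore
$$F(s,t)<0\ \Longrightarrow\ t>-4\zeta^2|s|/\gamma. \tag{3.8}$$
The hypothesis gives
$$|\Phi(s)+\Delta-\kappa s|\le\kappa|s|/10\qquad(|s|\le4h/\zeta). \tag{3.9}$$

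Put $D=\Delta/\kappa$. By (3.6), $\zeta^6h\le D\le h/\zeta$. For $2D\le s\le2h/\zeta$, (3.9) gives $\Phi(s)>0$. Hence *no move with $\sigma=+1$ and $s\ge2D$ succeeds.*

The list in step 3 contains a value $s\in[2D,4D)$. Since the list is decreasing, it remains to show that one of the moves with this $s$ and $\sigma=-1$ succeeds if it is tried.

By (3.9), there is $t'$ with $F(-2s,t')\le-\Delta$. Also $F(0,t)\le0$ for $0\le t\le\delta$. Taking midpoints, we obtain
$$F(-s,t)\le-\Delta/2\qquad\text{for all }t\in I=[t'/2,\,(t'+\delta)/2]. \tag{3.10}$$

We next locate $I$. Since $\Delta\le\gamma\delta$,
$$\frac{4\zeta^2s}{\gamma}\le\frac{16\zeta^2\Delta}{\kappa\gamma}\le16\zeta\delta\le\delta .$$
By (3.8), every $t\in I$ thus exceeds $-\delta$. For an upper bound, put $s_+=D/2$. By (3.9), there is $t_+$ with $F(s_+,t_+)<0$, and by (3.8), $t_+>-4\zeta^2s_+/\gamma$. For $t\in I$, the function $F$ is negative on the segment from $(-s,t)$ to $(s_+,t_+)$. This segment must therefore cross the axis $s=0$ inside the chord, that is,
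$$\frac{s_+t+s\,t_+}{s+s_+}<\delta .$$
It follows that $t<\delta(1+s/s_+)+4\zeta^2s/\gamma\le10\delta$. Hence $I\subset[-\delta,10\delta]$.

By (3.6), one of the spacings $2^{-j}h$ lies in $(\delta/4,\delta/2]$. The interval $I$ has length $\delta/2$, so it contains a point $k2^{-j}h$, and necessarily $|k|\le40$. Since $\Delta/2>r^3$, that move succeeds by (3.10) and (3.2). ∎

LEMMA 3.4. *Let $T=\{w:f(w)\le f^*+\varepsilon/2\}$, and let $c$ lie within distance $1$ of the starting point. Then* $\mathrm{CUT}(c)$ *needs $O(n\Lambda^3)$ trials, and its output satisfies $b^T(w-c)<0$ for all $w\in T$.*

*Proof.* Suppose step 2 is reached. By (3.5)–(3.6), the step $\frac12\zeta^6h_0d$ lowers $f$ by at least $\zeta^{12}h_0/2$. Since $\|\xi\|\le\zeta^{12}h_0/4$ and $h_0\ge r$, the move to $x_1$ succeeds. Choose $p\in\partial\varphi(x_1)$; then $p\in d^\perp$ and $\|p\|\le1$.

Step 3 calls SIDE at most $M=5n\Lambda$ times, with $\tau=\zeta^{23}h_0$. We have
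$$(2M+4)\tau/\zeta\le\zeta^{21}h_0 .$$
So all the segments required by Lemma 3.3 project into the ball of A3. As A3 does not occur, SIDE is a sign oracle of tolerance $\zeta$ for the one fixed vector $p$.

All anchors during the call lie within $\zeta h_0\le\zeta$ of the line chosen in step 1. Hence $\Delta\le2h_0$ throughout step 3, and each call of LINE costs $O(\Lambda)$ trials. Each call of SIDE costs $O(\Lambda^2)$ trials, and an early exit costs $O(n\Lambda)$. This proves the count.

Let $w\in T$. Both $w$ and the anchors lie in $S$, hence within distance $2$ of $c$. At an early exit $|g^Td|\le\zeta$, so $g^T(x-c)\le3\zeta$ and
$$g^T(w-c)\le f(w)-f(x)+3\zeta\le-\varepsilon/4 .$$
If there is no early exit, let $x$ be the anchor after the first call of $\mathrm{LINE}(\tau)$. It lies on the line through $x_1$, so $\varphi(x_1)=f(x)-\Delta>f^*+\varepsilon-\tau$. Since $\varphi(w)\le f(w)$ and $p^T(x_1-c)=p^T\xi$,
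$$p^T(w-c)\le\varphi(w)-\varphi(x_1)+\|\xi\|\le-\varepsilon/4 .$$
By Lemma 2.3(b), some $\lambda b$ with $\lambda\ge0$ lies within $2n\zeta$ of $g$ in the first case, and of $p$ in the second. Thus $\lambda b^T(w-c)\le-\varepsilon/4+4n\zeta<0$. ∎

THEOREM 3.5. *Let $\Lambda$ be admissible, let $\varepsilon=2^{-\Lambda}$, and let* C1–C3 *hold with $\rho\ge\varepsilon^2R$. Algorithm* 3.1 *is an accept/reject search that uses only $n$, $\Lambda$, and $R$ as data. It makes at most $Cn^2\Lambda^4$ trials, and with probability at least $1-3\varepsilon$ its final incumbent satisfies*
$$f(\bar x)-f^*\le\varepsilon LR .$$

*Proof.* Scale so that $L=R=1$. For admissible $\Lambda$, the constant in Lemma 3.4 does not depend on $C$. We can therefore fix $C$ so that a regular run completes all $4n\Lambda$ calls of CUT within $Q$ trials.

In such a run $P$ always contains $T$, and $T$ contains the ball of radius $\varepsilon/2$ around a minimizer. Grünbaum's theorem [12] states that a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/\mathrm e$ of its volume. Hence
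$$(\varepsilon/2)^n\le(1-1/\mathrm e)^{4n\Lambda}<4^{-n\Lambda}=\varepsilon^{2n},$$
which is false. So a run without accidents has an anchor with $f(x)\le f^*+\varepsilon$. Later incumbents are no worse, and Lemma 3.1 gives the probability. ∎

### 3.2. The parallel algorithm.

We follow the arrangement of the first parallel version in [9]. In one *round*, each processor compares one trial point with the common incumbent. The outcomes are reported. If there are successes, one of the successful points (the best, say) becomes the incumbent, and the method is told which.

THEOREM 3.6. *Under the hypotheses of Theorem* 3.5, *the same accuracy and probability are attained in $O(n\Lambda^3\log n)$ rounds on $O(n\Lambda^2)$ processors, with at most $Cn^2\Lambda^4$ trials in all.*

*Proof.* Ask the queries of Lemma 2.3(b) in $O(\Lambda\log n)$ batches. A batch of probes takes one round. For a batch of calls of SIDE, run step 1 once and run the instances of step 2 side by side. Then try all the moves of step 3, for all vectors $u$ of the batch, in a single round. This takes $O(\Lambda)$ rounds and $O(n\Lambda^2)$ processors.

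For each $u$, answer $-\sigma$, where $\sigma$ belongs to a successful move with the largest $s$; answer $+1$ if there is none. When $|p^Tu|\ge\zeta$, the proof of Lemma 3.3 shows that some move with $s\ge2D$ succeeds and that all such successes have the correct sign. Whichever point is adopted, the projection of the anchor moves by at most $2\tau/\zeta$. Lemma 3.4 therefore holds with the same count of trials, and CUT takes $O(\Lambda^2\log n)$ rounds.

Each trial now has three possible outcomes: failed, successful but not adopted, and adopted. So $|V|\le3^Q$ in Lemma 3.1, and (3.3) still applies. The proof of Theorem 3.5 is otherwise unchanged. ∎

## 4. Extensions.

### 4.1. A parameter-free version.

Let $\Lambda_0$ be the least admissible integer. Every $\Lambda_j=2^j\Lambda_0$ is then admissible. In stage $j=0,1,\dots$, run Algorithm 3.1 from the current incumbent with $\Lambda=\Lambda_j$ and $R=2^{\Lambda_j/2}$. This method depends only on $n$. Let $\bar x_k$ be its incumbent after $k$ trials.

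THEOREM 4.1. *There is an absolute constant $c_0>0$ with the following property. For every coercive convex $f:\mathbb R^n\to\mathbb R$ and Lebesgue-almost every $x_0$, with probability one,*
$$f(\bar x_k)-f^*\le\exp\!\big(-c_0(k/n^2)^{1/4}\big)\qquad\text{for all sufficiently large }k .$$

*Proof.* Let $x_0$ be uniform in a cube of half-width $1$. Take a level set $S$ containing the cube, and a Lipschitz constant $L$ on $S$. For large $j$, the value of $R$ in stage $j$ satisfies C2 and $\rho\ge\varepsilon^2R$.

The earlier stages together make at most $Q_j=Cn^2\Lambda_j^4$ trials. Hence the set $V$ of Lemma 3.1, taken over all stages up to $j$, has at most $4^{Q_j}$ elements, and (3.3) holds. This was the only use of the distribution of $x_0$. So stage $j$ ends with error at most $L2^{-\Lambda_j/2}$, except with probability at most $3\cdot2^{-\Lambda_j}$. By the Borel–Cantelli lemma, almost surely the error after stage $j$ is at most $2^{-\Lambda_j/4}$ for all large $j$.

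If $j$ is the last stage completed within $k$ trials, then $k\le2Q_{j+1}=32Cn^2\Lambda_j^4$. This gives the rate. Fubini's theorem and a countable cover of $\mathbb R^n$ by cubes give the statement for almost every $x_0$. ∎

### 4.2. Arithmetic cost.

Centroids are expensive to compute, but Lemma 3.4 does not require $c$ to be one. It separates $T$ from any point of the initial ball, and points outside that ball can be separated without a trial. The outer loop can therefore be replaced by Vaidya's method [22], which uses $O(n\log(n/\varepsilon))$ separations and polynomially many arithmetic operations on real numbers. This changes only the constant $C$.

## 5. Lower bounds.

We show that three features of Algorithm 3.1 cannot be dropped: the random start, the adaptive directions, and the absence of a fixed quadratic forcing term. The arguments are elementary quantitative versions of the Dennis–Woods example.

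For a unit vector $v$ and $0<\varepsilon\le1/4$, let $\Pi_v=I-vv^T$ and
$$f_v(x)=\|\Pi_vx\|+\varepsilon|1-v^Tx| .$$
This function is convex and 2-Lipschitz, with $f_v(0)=\varepsilon$ and minimum $f_v(v)=0$. Its level set $\{f_v\le3\varepsilon\}$ contains $B(0,\varepsilon)$ and has diameter at most $6$. If $x_0$ is uniform in a cube inscribed in $B(0,\varepsilon)$, Theorem 3.5 therefore reaches the value $\varepsilon/4$, with probability at least $1-\varepsilon$, in $O(n^2\log^4(n/\varepsilon))$ trials.

THEOREM 5.1. (i) *For every accept/reject search started at $0$, randomized or not, there is $v$ such that the first $\lfloor\varepsilon^{1-n}\rfloor$ trials on $f_v$ all fail with probability at least $1/2$.*

(ii) *Let $n\ge3$. Consider a descent method whose $k$th trial step is parallel to a vector in a set $\mathcal D_k$ of at most $m$ unit vectors. Suppose these sets and $x_0\in B(0,\varepsilon)$ are generated, possibly at random, without reference to $f$ or to the outcomes. Whatever the rule for directions and steplengths, there is $v$ such that the value $\varepsilon/4$ is reached within $1/(48m\varepsilon)$ trials with probability at most $1/2$.*

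(iii) *If acceptance requires $f(y)\le f(\bar x)-\|y-\bar x\|^2$, then for every $v$ and every $x_0\in B(0,\varepsilon)$, at least $1/(12\varepsilon)$ trials are needed to reach the value $\varepsilon/4$.*

*Proof.* Let $v$ be uniform on the sphere and let $u$ be a fixed unit vector. The variable $\|\Pi_vu\|$ has density proportional to $t^{n-2}(1-t^2)^{-1/2}$ on $(0,1)$. The substitution $t=\beta t'$ shows that
$$\Pr(\|\Pi_vu\|\le\beta)\le\beta^{n-1}\qquad(0\le\beta\le1). \tag{5.1}$$

(i) Up to the first success, the trial points do not depend on $v$. A success at $y$ requires $v^Ty>0$ and $\|\Pi_vy\|<\varepsilon\|y\|$. By (5.1) and symmetry, this has probability at most $\varepsilon^{n-1}/2$. A union bound proves the claim on average over $v$, and hence for some $v$.

(ii) All incumbents satisfy $\|\Pi_v\bar x\|\le3\varepsilon$, so an accepted step parallel to $u$ has length at most $6\varepsilon/\|\Pi_vu\|$. By (5.1), $\mathbb E\|\Pi_vu\|^{-1}\le2$ for $n\ge3$. The expected distance traveled in $k$ trials is thus at most $12mk\varepsilon$. To reach the value $\varepsilon/4$, the method must raise $v^T\bar x$ from at most $1/4$ to at least $3/4$. By Markov's inequality, this has probability at most $24mk\varepsilon$ on average over $v$.

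(iii) The lengths of the accepted steps must sum to at least $1/2$, while their squares sum to at most $3\varepsilon$. The Cauchy–Schwarz inequality gives the bound. ∎

## 6. Conclusion and final remarks.

For accept/reject search, the gap described in [9] has a quantitative answer.

- From a start on a kink, leaving the initial point can take $\varepsilon^{1-n}$ trials. From a slightly randomized start, $O(n^2\log^4(n/\varepsilon))$ trials suffice with high probability under C1–C3, although the method approaches kinks on purpose.
- The conjectured benefit of an adaptive search set can be exponential. For $n\ge3$, nonadaptive sets of bounded size need of the order of $1/\varepsilon$ trials on a family that adaptive directions solve in a number polylogarithmic in $1/\varepsilon$.

The results have clear limits. Probes have length $2^{-12Q}R$ and comparisons are assumed exact, so Algorithm 3.1 is not meant for floating-point or noisy computation. We do not know whether a comparable bound is possible with steps no shorter than $R$ times a fixed power of $\varepsilon/n$. The rate in Theorem 4.1 is slower than linear, and we have not shown that the factor $n^2$ or the fourth power of the logarithm is necessary. Finally, nothing is claimed here for the particular adaptive search set tested in [9].
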